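# Sharp Margins against Stealthy Attacks in Partially Observed Linear Systems: An Open-Loop Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the choice of sensors and actuators can increase the exposure of an optimal linear-quadratic-Gaussian controller to stealthy attacks. We use the continuous-time model of Zhou and Hu, in which attacks are adapted to the corrupted observations and stealthiness is the expected log-likelihood ratio $\mathcal S$ of the innovation. Let $d$ be the state dimension and $g$ the open-loop gain from the noise to the penalized state. We prove that an observation attack raises the cost by at most $2(2d-1)^2g^2\mathcal S$, for time-varying coefficients and every horizon. The constant is optimal for each $d$. If the initial state is known and state attacks are priced by the inverse noise covariance, feedback therefore lowers the critical intensity of the attack design problem by at most the factor $1+(2d-1)^2$, which is also sharp. We then show that a linear controller giving up a fraction $\varepsilon$ of the value of feedback can replace $2d-1$ by $(1/\pi+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$, in every dimension. In the worst case over systems, no controller, linear or not, improves on the constant $1/\pi$.

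*Key words:* stealthy attack; partially observable system; guaranteed margin; Riccati equation; Hardy inequality

## 1 Introduction

An attacker who forges measurements harms a plant through the plant's own controller. Precise sensors make the filter trust the forged data, and strong actuators turn that trust into large actions. One might therefore expect that good hardware can make an optimal controller arbitrarily vulnerable. For classical robustness a similar fear is justified, since linear-quadratic-Gaussian (LQG) regulators have no guaranteed gain margin [6].

The trade-off between damage and Kullback–Leibler detectability has been studied for fixed discrete-time systems [2, 18], and deterministic attack impact has been expressed as an induced gain [17]. On the defender's side, recent work tunes observers against stealthy biases [5] and bounds the nominal cost of adversarial robustness [14]. Zhou and Hu [19] introduced a continuous-time model in which the attacker weighs an expected log-likelihood ratio against the agent's own cost, with an intensity $\lambda$. Their optimal attacks solve Riccati equations. For $\lambda>0$ they prove solvability on a short interval, whose guaranteed length tends to zero as the feedback gains grow. They do not ask whether the vulnerability itself grows in this way, and we have not found the question elsewhere.

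The question leads to the norm of a Volterra operator with a $d$-dimensional state. For stable time-invariant systems, such a norm is at most twice the sum of the Hankel singular values [8]. For time-varying systems, the scalar case is Muckenhoupt's inequality [15], and matrix weights were treated in [4, 11]. The recent Hardy inequality of [11] bounds the norm by $2d$ times the matrix Muckenhoupt constant. Combined with the Gramian comparison in Appendix B, it would give the factor $2d$ in our problem. This is not the best factor in any dimension.

In this paper, we determine the best factor and the price of removing its dependence on $d$. Attacks are always adapted to the corrupted observations, as in [19]. The main contributions are the following.

1. For the optimal controller, the gain from an observation attack to the excess cost is at most $2d-1$ times the open-loop noise gain. This holds for all time-varying plants and hardware, and constant systems with one sensor and one actuator show that it is sharp. The main step reduces a $d$-dimensional system to a scalar one whose Gramians are determinants.

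2. We bound the critical intensity of the design problem in [19] from both sides by open-loop quantities. For a known initial state and the inverse-covariance price on state attacks, both bounds are sharp.

3. We construct finite-dimensional linear controllers that lose at most a fraction $\varepsilon$ of the value of feedback and have factor $\frac1\pi\log\frac1\varepsilon+O(\log\log\frac1\varepsilon)$, uniformly in the system. A worst-case lower bound with the same leading term covers nonlinear controllers.

Section 2 sets up the model and identifies the relevant operator. Sections 3 and 4 treat optimal and near-optimal controllers. Section 5 gives examples and Section 6 concludes. All proofs are in the appendices.

**Notations.** The horizon is $[0,T]$. We write $\|\cdot\|$ for Euclidean, $L^2([0,T])$ and operator norms, and $\|\cdot\|_p$ for Schatten norms. Matrix inequalities are in the semidefinite order. Let $1_J$ denote multiplication by the indicator of $J$. An operator $K$ is *causal* if $1_{[0,t]}K1_{[t,T]}=0$ for all $t$, and *anticausal* if $K^*$ is causal. The transition matrix of $A$ is $\Phi(t,s)$.

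## 2 Attacked dynamics and the spoofing operator

This section recalls the model of [19] and expresses the effect of an attack through one operator.

### 2.1 Model setup

The state $X^c\in\mathbb R^d$ and the observation $Y^c$ satisfy
$$
\begin{aligned}
dX^c_t&=(A_tX^c_t+B_tu_t+a_t+\rho_t)\,dt+\sigma_V\,dV_t,\qquad X^c_0\sim N(x_0,R_0),\\
dY^c_t&=(H_tX^c_t+h_t+\tau_t)\,dt+\sigma_W\,dW_t,\qquad Y^c_0=0.
\end{aligned}
$$
Here $\rho$ is the state attack and $\tau$ is the observation attack. The Brownian motions $V,W$ and the initial state are independent. The agent's cost is
$$
\mathbb E\int_0^T\big[(X^c_t-r_t)^\top Q_t(X^c_t-r_t)+u_t^\top S_tu_t\big]dt .
$$
All coefficients are deterministic and continuous, $Q\ge0$, and $S$, $\sigma_V\sigma_V^\top$, $\sigma_W\sigma_W^\top$ are positive definite.

Define the normalized gains $k=S^{-1/2}B^\top F$ and $L=RH^\top(\sigma_W\sigma_W^\top)^{-1/2}$, where $F,R\ge0$ solve
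$$
-\dot F=A^\top F+FA+Q-k^\top k,\qquad \dot R=AR+RA^\top+\sigma_V\sigma_V^\top-LL^\top, \tag{1}
$$
with $F_T=0$ and initial value $R_0$. The optimal state feedback $u^*(t,x)$ is affine in $x$, with linear part $-S_t^{-1/2}k_tx$. The agent runs the attack-free filter
$$
\begin{aligned}
d\hat X^a_t&=(A_t\hat X^a_t+B_tu_t+a_t)\,dt+L_t\,dI^a_t,\qquad \hat X^a_0=x_0,\\
dI^a_t&=(\sigma_W\sigma_W^\top)^{-1/2}\big[dY^c_t-(H_t\hat X^a_t+h_t)\,dt\big].
\end{aligned}
$$
A *controller* is a rule
$$
u_t=u^*(t,\hat X^a_t)+S_t^{-1/2}v_t,
$$
where $v$ is any nonanticipative functional of $I^a$. We write $\mathcal D^v(\rho,\tau)$ for its cost. The optimal controller is $v=0$, and $\mathcal D:=\mathcal D^0$.

An attack is *admissible* if it is square integrable and adapted to the filtration of $I^a$. For $v=0$ this is the filtration of $Y^c$, so admissibility is condition (11) of [19]. In particular, both $\rho$ and $\tau$ may be adaptive. The equations for $X^c-\hat X^a$ and $I^a$ do not involve $u$, so admissibility and the facts below do not depend on $v$.

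Define $\Delta X$ and $\beta$ by
$$
\beta=(\sigma_W\sigma_W^\top)^{-1/2}(H\Delta X+\tau),\qquad \tfrac{d}{dt}\Delta X=A\Delta X+\rho-L\beta,\qquad \Delta X_0=0. \tag{2}
$$
The map $(\rho,\tau)\mapsto(\rho,\beta)$ is a causal bijection. We use three filtering facts from [19, Sections 2.3 and 3.1].

- Given the innovation up to time $t$, the state has mean $\hat X^c_t=\hat X^a_t+\Delta X_t$ and covariance $R_t$.
- The process $I_t=I^a_t-\int_0^t\beta_s\,ds$ is a Brownian motion in the filtration of $I^a$.
- The stealthiness, defined as the expected log-likelihood ratio of $I^a$, is $\mathcal S(\rho,\tau)=\frac12\mathbb E\|\beta\|^2$.

**Definition 1.** The *plant* is $(A,Q,\sigma_V,R_0)$ and the *hardware* is $(B,S,H,\sigma_W)$. The *open-loop gain* $g$ is the norm of the map from $\mathbb R^d\oplus L^2$ to $L^2$ given by
$$
(z,w)\mapsto Q_t^{1/2}\Big(\Phi(t,0)R_0^{1/2}z+\int_0^t\Phi(t,s)\sigma_Vw_s\,ds\Big).
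$$

Thus $g^2$ is the largest eigenvalue of the covariance operator of the uncontrolled path $Q^{1/2}X$. It does not depend on the hardware.

### 2.2 Spoofing gain and critical intensity

Define the *spoofing operator* and the *spoofing gain* by
$$
(G\beta)_t=\int_0^tk_t\Phi(t,s)L_s\beta_s\,ds,\qquad \gamma=\|G\|.
$$
Let $\mathcal V$ be the *value of feedback*: the least attack-free cost of a deterministic control, minus $\mathcal D(0,0)$. The next two propositions follow from standard linear-quadratic arguments.

**Proposition 2.** *For every controller and every admissible $(0,\tau)$,*
$$
\mathcal D^v(0,\tau)-\mathcal D(0,0)=\mathbb E\|v-G\beta\|^2. \tag{3}
$$
*Hence $\mathcal D(0,\tau)-\mathcal D(0,0)\le2\gamma^2\mathcal S(0,\tau)$, with equality for some nonzero deterministic $\tau$. Moreover, $\mathcal V=\|G\|_2^2$.*

The attacker in [19] minimizes
$$
\mathcal S(\rho,\tau)-\lambda\mathcal D(\rho,\tau)+\tfrac12\mathbb E\int_0^T\rho_t^\top P_t\rho_t\,dt, \tag{4}
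$$
where $\lambda\ge0$ and $P>0$ is continuous. Let $g_P$ be the norm of the causal operator with kernel $Q_t^{1/2}\Phi(t,s)P_s^{-1/2}$.

**Proposition 3.** *There is a critical intensity $\lambda^*\in(0,\infty]$ with the following properties.*

1. *If $\lambda<\lambda^*$, then (4) is bounded below over all admissible attacks. If $\lambda>\lambda^*$, it is unbounded below over continuous deterministic attacks.*
2. *The Riccati system of [19, Theorem 13] has a solution on $[0,T]$ if and only if $\lambda<\lambda^*$.*
3. *$2\max\{g_P^2,\gamma^2\}\le1/\lambda^*\le2(g_P^2+\gamma^2)$.*

The deterministic and adaptive problems of [19] therefore have the same threshold. Without actuators, it equals $\lambda_0:=1/(2g_P^2)$.

## 3 Guaranteed margin of the optimal controller

The gains $k$ and $L$ are unbounded as the hardware varies. Our first theorem shows that $\gamma$ stays bounded.

**Theorem 4.** *For every horizon, every plant of dimension $d$ and all hardware,*
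$$
\gamma\le(2d-1)\,g .
$$
*Equivalently, every admissible observation attack satisfies*
$$
\mathcal D(0,\tau)-\mathcal D(0,0)\le2(2d-1)^2g^2\,\mathcal S(0,\tau). \tag{5}
$$
*For each $d$, the constant $2d-1$ cannot be lowered, even among stable systems with constant coefficients, one sensor, one actuator and $R_0=0$.*

A deterministic shift of the plant noise with relative entropy $\mathcal S$ moves the uncontrolled path $Q^{1/2}X$ by a signal of energy at most $2g^2\mathcal S$. For $d=1$, forging the sensors never does more damage than this. For $d\ge2$ it can, by a factor approaching $(2d-1)^2$.

**Corollary 5.** *For all hardware,*
$$
\frac1{2\big(g_P^2+(2d-1)^2g^2\big)}\le\lambda^*\le\lambda_0 .
$$
*If $R_0=0$ and $P=(\sigma_V\sigma_V^\top)^{-1}$, this reads*
$$
\frac{\lambda_0}{1+(2d-1)^2}\le\lambda^*\le\lambda_0, \tag{6}
$$
*and both bounds in (6) are sharp for every $d$.*

The proof of Theorem 4 has three steps. Scale so that $g<1$. First, $\langle y,G\beta\rangle$ is twice an average of traces of $d\times d$ matrices $Z$ with spectral radius at most one. Second, such matrices satisfy $\operatorname{tr}Z\le d-1+|\det Z|$. Third, the determinants are dominated by a scalar system of gain at most one, so their average is at most $1/2$.

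**Remark 6 (Information structure).** The restriction to admissible attacks matters. In discrete time, an attacker who reads the current clean innovation can reverse its sign and cause damage at zero divergence [10]. We make no claim about attackers with such additional information.

## 4 Dimension-free margin of near-optimal controllers

We now let the agent give up some nominal performance. We say that a controller has the *guarantee* $(\varepsilon,\mu)$ if every admissible $(0,\tau)$ satisfies
$$
\sqrt{\mathcal D^v(0,\tau)-\mathcal D(0,0)}\le\sqrt{\varepsilon\mathcal V}+\mu g\sqrt{2\mathcal S(0,\tau)}. \tag{7}
$$
Taking $\tau=0$ shows that such a controller keeps at least a fraction $1-\varepsilon$ of the value of feedback. By Theorem 4, the optimal controller has the guarantee $(0,2d-1)$.

Let $\mu^*(\varepsilon)$ be the infimum of those $\mu\ge0$ for which every system, of any dimension and horizon, admits a controller with the guarantee $(\varepsilon,\mu)$.

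**Theorem 7.**

1. *For every system and every even integer $p\ge4$, some finite-dimensional linear controller has the guarantee $(8p^5e^{-p},\,1+p/\pi)$.*
2. *For $0<\varepsilon<1$, we have $\mu^*(\varepsilon)\ge\frac1\pi\log\frac1\varepsilon-3$.*

*Consequently, as $\varepsilon\to0$,*
$$
\mu^*(\varepsilon)=\frac1\pi\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big).
$$

For instance, $p=24$ gives $\mu<9$ in every dimension, at a loss of less than one percent of $\mathcal V$.

The controller is time-varying in general. For $g>0$ and $\mu=1+p/\pi$, it is built as follows.

(i) Find the singular values $s_j$ of $G$ that exceed $\mu g$, with orthonormal right singular functions $\phi_j$.

(ii) Let $N$ be the causal operator with kernel $\sum_j\big(s_j^2/(\mu g)^2-1\big)\phi_j(t)\phi_j(s)^\top$ for $s<t$.

(iii) Set $M=G-G(I+N)^{-1}$ and $v_t=\int_0^tM(t,s)\,dI^a_s$.

If step (i) finds $n$ singular values, then $N$ has a realization with $n$ states and $M=GN(I+N)^{-1}$ has one with $n+d$ states.

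**Remark 8 (Origin of the tools).** Steps (i)–(iii) are an operator form of the analytic cut-off used by Bourgain [3]. Simultaneous approximation by triangular operators in two norms is due to Kaftal, Larson and Weiss [13] and Pisier [16]. The constant $1/\pi$ comes from Zygmund's argument for the exponential integrability of conjugate functions [20], which we transfer to operators with a theorem of Heinävaara [12].

## 5 Examples

The first two examples are the models of [19, Section 6]. All values come from closed-form expressions.

### 5.1 One-dimensional mean-reverting dynamics

Take $A=-1$, $Q=10$, $\sigma_V=0.6$, $R_0=0$, $P=1$ and $T=0.5$. Then $g_P^2=10/(1+\omega^2)$, where $\omega\approx3.673$ is the least positive root of $\tan(\omega/2)=-\omega$. Hence $g_P^2\approx0.690$ and $g^2=0.36\,g_P^2$. For all hardware, Corollary 5 gives
$$
0.532\le\lambda^*\le0.725 .
$$
This covers the value $\lambda=0.5$ used in [19]. The sufficient condition of [19, Theorem 13] does not apply to this example for any $\lambda>0$: with $B=S=1$ one has $F_0\approx2.19$, and its bound on $T$ is below $0.27$.

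### 5.2 Two-dimensional tracking

Here $A=0$, $Q_t=(5+5t)I$, $P=I$, $R_0=0.001I$, $\|\sigma_V\|=0.15$ and $T=0.5$. Integration on $[0,T]$ has norm $1/\pi$. Therefore $5/\pi^2\le g_P^2\le7.5/\pi^2$ and $g^2\le7.5(0.0005+0.0225/\pi^2)$. For all hardware, $0.527\le\lambda^*\le0.987$.

### 5.3 Two time scales

Let $-A=Q=\sigma_V\sigma_V^\top=\operatorname{diag}(1,100)$ and $R_0=0$, so that $g\le1$. Lemma 11 below provides one sensor and one actuator with steady-state gains $k^\top=L=\sqrt{0.8}\,(1,10)^\top$. The limiting transfer function of $G$ is
$$
0.8\Big(\frac1{s+1}+\frac{100}{s+100}\Big),
$$
so $\liminf_{T\to\infty}\gamma\ge1.6$. The hardware serves both modes because they occupy different time scales, and a slow bias then excites both at once. The extremal systems for Theorem 4 use the same mechanism.

## 6 Conclusions and future studies

Against attacks adapted to the corrupted observations, optimal LQG controllers have a margin determined by the plant alone. The sharp factor is $2d-1$. Giving up a fraction $\varepsilon$ of the value of feedback replaces it by approximately $\frac1\pi\log\frac1\varepsilon$.

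Our constants are sharp over all plants, and the worst hardware for a given plant remains to be found. We also do not know whether the $\log\log$ term in Theorem 7 is necessary, or whether controllers of order $O(d)$ achieve the same guarantee.

## A Proofs of Propositions 2 and 3 in Section 2

We use the finite-horizon bounded real lemma [9, Section 3.7]. It states that the system $\dot x=\mathsf Ax+\mathsf Bw$, $x_0=0$, with output $\mathsf Cx$, has norm less than one on $[0,T]$ if and only if
$$
-\dot\Pi=\mathsf A^\top\Pi+\Pi\mathsf A+\Pi\mathsf B\mathsf B^\top\Pi+\mathsf C^\top\mathsf C,\qquad\Pi_T=0,
$$
has a solution on $[0,T]$.

**Proof of Proposition 2.** For $\rho=0$, equation (2) gives
$$
d\hat X^c=(A\hat X^c+Bu+a)\,dt+L\,dI .
$$
The cost equals the same quadratic cost for $\hat X^c$, plus $\int_0^T\operatorname{tr}(QR)\,dt$. Since $I$ is a Brownian motion, Itô's formula for the quadratic value function gives
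$$
\mathcal D^v(0,\tau)-\mathcal D(0,0)=\mathbb E\big\|S^{1/2}\big(u-u^*(\cdot,\hat X^c)\big)\big\|^2 .
$$
Both sides are infinite if $u$ is not square integrable. Now $S^{1/2}(u-u^*(\cdot,\hat X^c))=v+k\Delta X=v-G\beta$, which proves (3). For $v=0$, a top right singular function of the compact operator $G$ gives equality in the stated bound.

For deterministic $u$ and no attack, $S_t^{1/2}(u_t-u^*(t,\hat X^c_t))$ is a deterministic function plus $\int_0^tG(t,s)\,dI_s$. The deterministic part vanishes when $u_t=u^*(t,\mathbb E\hat X^c_t)$. Itô's isometry then gives $\mathcal V=\|G\|_2^2$. ∎

**Proof of Proposition 3.** The pathwise deviations of $(X^c,\hat X^a)$ from their attack-free values start at zero and satisfy
$$
\dot x^c=Ax^c-BS^{-1/2}kx^a+\rho,\qquad \dot x^a=(A-BS^{-1/2}k)x^a+L\beta .
$$
Let $\mathcal G$ map $w=(P^{1/2}\rho,\beta)$ to $(Q^{1/2}x^c,-kx^a)$. Let $z^0$ be the attack-free value of $(Q^{1/2}(X^c-r),S^{1/2}u)$. Then (4) equals
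$$
\tfrac12\mathbb E\|w\|^2-\lambda\mathbb E\|z^0+\mathcal Gw\|^2 .
$$
Part 1 follows with $\lambda^*=1/(2\|\mathcal G\|^2)$, because continuous functions are dense in $L^2$.

Up to sign, the matrix equations of [19, Theorem 13] form the bounded real equation of $\sqrt{2\lambda}\,\mathcal G$. The remaining equations there are linear. This proves part 2.

If $\beta=0$, then $x^a=0$, so the first block column of $\mathcal G$ has norm $g_P$. Comparing quadratic terms in (3) for deterministic $\beta$ gives $\|\mathcal G(0,\beta)\|=\|G\beta\|$. The second block column therefore has norm $\gamma$, and part 3 follows. ∎

## B Proofs of Theorem 4 and Corollary 5 in Section 3

Write $\Phi_t=\Phi(t,0)$, $\tilde k=k\Phi$ and $\tilde L=\Phi^{-1}L$, so that $G(t,s)=\tilde k_t\tilde L_s$ for $s<t$. The open-loop Gramians are
$$
\mathcal O_t=\int_t^T\Phi_s^\top Q_s\Phi_s\,ds,\qquad \mathcal C_t=R_0+\int_0^t\Phi_s^{-1}\sigma_V\sigma_V^\top\Phi_s^{-\top}ds .
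$$
Integrating (1) and using $F,R\ge0$ gives
$$
\int_t^T\tilde k^\top\tilde k=\mathcal O_t-\Phi_t^\top F_t\Phi_t\le\mathcal O_t,\qquad
\int_0^t\tilde L\tilde L^\top=\mathcal C_t-\Phi_t^{-1}R_t\Phi_t^{-\top}\le\mathcal C_t. \tag{8}
$$
The upper bound uses nothing about the hardware except (8). These inequalities survive dividing $k$ by a constant and $Q$ by its square. It therefore suffices to show that $g<1$ implies $\gamma\le2d-1$.

**Lemma 9.** *If $g<1$, there is a $C^1$ function $\Pi>0$ with $\mathcal O<\Pi$ and $\mathcal C<\Pi^{-1}$ such that $p=\det\Pi$, $o=\det\mathcal O$ and $c=\det\mathcal C$ satisfy*
$$
o<p,\qquad c<1/p,\qquad\dot c\ge0,\qquad-\dot p\ge-\dot o+p^2\dot c. \tag{9}
$$

**Proof.** By the bounded real lemma in the coordinates $\Phi_t^{-1}x$, the equation
$$
-\dot\Pi=-\dot{\mathcal O}+\Pi\dot{\mathcal C}\Pi \tag{10}
$$
has a solution on $[0,T]$ with $\Pi_T=0$. Start the open-loop system at $R_0^{1/2}z$ and apply the maximizing feedback $w$. Completing the square gives
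$$
z^\top R_0^{1/2}\Pi_0R_0^{1/2}z=\|Q^{1/2}x\|^2-\|w\|^2\le g^2\|z\|^2 .
$$
By continuous dependence, we may change the terminal value to $\eta I$, for small $\eta>0$, and keep $R_0^{1/2}\Pi_0R_0^{1/2}<I$.

Now (10) gives $\Pi\ge\mathcal O+\eta I$ and $\frac d{dt}\Pi^{-1}\ge\dot{\mathcal C}$. Since $\Pi_0^{-1}>R_0$, we get $\Pi^{-1}>\mathcal C$. The first three inequalities in (9) follow from monotonicity of the determinant.

The adjugate is monotone on positive semidefinite matrices, because it represents their $(d-1)$-st exterior power. Also $\Pi\operatorname{adj}(\Pi)\Pi=p^2\operatorname{adj}(\Pi^{-1})$. Jacobi's formula gives
$$
\begin{aligned}
-\dot p&=\operatorname{tr}\big(\operatorname{adj}(\Pi)(-\dot{\mathcal O})\big)+p^2\operatorname{tr}\big(\operatorname{adj}(\Pi^{-1})\dot{\mathcal C}\big)\\
&\ge\operatorname{tr}\big(\operatorname{adj}(\mathcal O)(-\dot{\mathcal O})\big)+p^2\operatorname{tr}\big(\operatorname{adj}(\mathcal C)\dot{\mathcal C}\big)=-\dot o+p^2\dot c .\qquad∎
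\end{aligned}
$$

By (8) and Lemma 9, the operator $1_{[t,T]}G1_{[0,t]}$ is a product of two contractions when $g<1$: insert $\Pi_t^{-1/2}\Pi_t^{1/2}$ between $\tilde k$ and $\tilde L$. Undoing the scaling, we obtain for later use
$$
\|1_{[t,T]}G1_{[0,t]}\|\le g\qquad\text{for all }t. \tag{11}
$$

**Lemma 10.** *Let $p,o,c$ be as in Lemma 9. Let $\kappa,\ell$ be continuous scalar functions with $\hat o_t:=\int_t^T\kappa^2\le o_t$ and $\hat c_t:=\int_0^t\ell^2\le c_t$. Then the causal operator with kernel $\kappa_t\ell_s$ has norm at most one.*

**Proof.** Put $q=p-o+\hat o$, so that $0<q\le p$. By (9), $-\dot q\ge\kappa^2+q^2\dot c$, that is, $\frac d{dt}q^{-1}\ge\kappa^2q^{-2}+\dot c$.

Put $n=q^{-1}-c+\hat c$. Then $0<n\le q^{-1}$, and so $\dot n\ge\kappa^2n^2+\ell^2$. For $x_t=\int_0^t\ell_sw_s\,ds$,
$$
\frac d{dt}\frac{x^2}{n}\le\frac{2x\ell w}{n}-\frac{x^2\ell^2}{n^2}-\kappa^2x^2\le w^2-\kappa^2x^2 .
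$$
Integration gives $\|\kappa x\|\le\|w\|$. ∎

**Proof of Theorem 4: the upper bound.** Assume $g<1$, and let $\beta,y$ be continuous with $\|\beta\|,\|y\|<1$. We show that $\langle y,G\beta\rangle\le2d-1$.

**Step 1. Write the bilinear form as an average of traces.** Define clocks $\xi,\zeta$, starting at zero, by $\dot\xi_t=\|\beta_t\|^2+c_1$ and $\dot\zeta_t=\|y_t\|^2+c_2$. The constants $c_1,c_2>0$ are chosen so that $\xi_T=\zeta_T=1$. Define $\varphi,\psi:[0,1]\to\mathbb R^d$ by
$$
\varphi(\xi_t)=\tilde L_t\beta_t/\dot\xi_t,\qquad\psi(\zeta_t)=\tilde k_t^\top y_t/\dot\zeta_t,
$$
and extend both by zero. Since $\beta_t\beta_t^\top\le\dot\xi_tI$ and $y_ty_t^\top\le\dot\zeta_tI$, (8) gives
$$
\int_0^{\xi_t}\varphi\varphi^\top\le\mathcal C_t,\qquad\int_{\zeta_t}^1\psi\psi^\top\le\mathcal O_t. \tag{12}
$$
Moreover,
$$
\langle y,G\beta\rangle=\mathcal I(\varphi,\psi):=\iint_{s<t}\psi(\zeta_t)^\top\varphi(\xi_s)\,\dot\xi_s\dot\zeta_t\,ds\,dt .
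$$

Consider the map $(r,z)\mapsto(\xi_r-z,\zeta_r+z)$ on $(0,T)\times(0,\infty)$. It is injective, because the sum of the two coordinates determines $r$. Its Jacobian is $\dot\xi_r+\dot\zeta_r$. Its image meets $(0,1)^2$ exactly in $\{(\xi_s,\zeta_t):0<s<t<T\}$, since for $s<t$ the solution of $\xi_r+\zeta_r=\xi_s+\zeta_t$ lies in $(s,t)$. Hence
$$
\mathcal I(\varphi,\psi)=\int_0^T\operatorname{tr}Z_r\,(\dot\xi_r+\dot\zeta_r)\,dr,\qquad Z_r=\int_0^\infty\varphi(\xi_r-z)\psi(\zeta_r+z)^\top dz. \tag{13}
$$
This is a time-varying form of the identity between the static gain and twice the trace of the cross Gramian [7].

**Step 2. Pass from traces to determinants.** By (12), Lemma 9 and the Cauchy–Schwarz inequality, $\Pi_r^{1/2}Z_r\Pi_r^{-1/2}$ is a contraction. The moduli $m_i$ of the eigenvalues of $Z_r$ therefore lie in $[0,1]$. Since $1-\prod_im_i\le\sum_i(1-m_i)$, we have $\operatorname{tr}Z_r\le d-1+|\det Z_r|$. The weight in (13) has total mass two, so
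$$
\langle y,G\beta\rangle\le2(d-1)+\int_0^T|\det Z_r|\,(\dot\xi_r+\dot\zeta_r)\,dr. \tag{14}
$$

**Step 3. Dominate the determinants by a scalar system.** The Cauchy–Binet formula for integrals gives
$$
\det Z_r=\int_{0<z_1<\dots<z_d}\det\big[\varphi(\xi_r-z_i)\big]_{i=1}^d\,\det\big[\psi(\zeta_r+z_i)\big]_{i=1}^d\,dz .
$$
Define nonnegative scalar functions by
$$
\begin{aligned}
\hat\varphi(x)^2&=\int_{x>x_2>\dots>x_d}\det[\varphi(x),\varphi(x_2),\dots,\varphi(x_d)]^2\,dx_2\cdots dx_d,\\
\hat\psi(x)^2&=\int_{x<x_2<\dots<x_d}\det[\psi(x),\psi(x_2),\dots,\psi(x_d)]^2\,dx_2\cdots dx_d .
\end{aligned}
$$
For $d=1$ these are $|\varphi|$ and $|\psi|$. Applying Cauchy–Schwarz in $z_2,\dots,z_d$, with $z_1$ fixed, yields
$$
|\det Z_r|\le\int_0^\infty\hat\varphi(\xi_r-z)\hat\psi(\zeta_r+z)\,dz .
$$
By the scalar case of (13), the integral in (14) is at most $\mathcal I(\hat\varphi,\hat\psi)$.

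Cauchy–Binet and (12) also give
$$
\int_0^{\xi_t}\hat\varphi^2=\det\int_0^{\xi_t}\varphi\varphi^\top\le c_t,\qquad
\int_{\zeta_t}^1\hat\psi^2=\det\int_{\zeta_t}^1\psi\psi^\top\le o_t .
$$
So Lemma 10 applies to $\ell=\hat\varphi(\xi)\dot\xi^{1/2}$ and $\kappa=\hat\psi(\zeta)\dot\zeta^{1/2}$. Testing its operator on the unit vectors $\dot\xi^{1/2}$ and $\dot\zeta^{1/2}$ gives $\mathcal I(\hat\varphi,\hat\psi)\le1$. With (14), this proves $\gamma\le2d-1$. Inequality (5) follows from Proposition 2. ∎

Sharpness rests on a converse to (8).

**Lemma 11.** *Consider a constant plant with $A$ Hurwitz and $R_0=0$. Let a row $\bar k$ and a column $\bar L$ satisfy*
$$
\bar F:=\int_0^\infty e^{A^\top t}(Q-\bar k^\top\bar k)e^{At}dt>0,\qquad
\bar R:=\int_0^\infty e^{At}(\sigma_V\sigma_V^\top-\bar L\bar L^\top)e^{A^\top t}dt>0 .
$$
*Take $S=\sigma_W=1$, and let $J$ be an interval of fixed length centred at $T/2$.*

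*(a) For $B=\bar F^{-1}\bar k^\top$ and $H=\bar L^\top\bar R^{-1}$, the gains $(k,L)$ converge to $(\bar k,\bar L)$ uniformly on $J$ as $T\to\infty$.*

*(b) Let $\chi$ be continuous and supported in $J$, with $0\le\chi\le1$. For large $T$, some continuous $B,H$ have gains exactly $(\chi\bar k,\chi\bar L)$.*

**Proof.** (a) The matrices $\bar F,\bar R$ solve the algebraic versions of (1). Since $A$ is Hurwitz, they are the unique positive semidefinite solutions. They are stabilizing, and the Riccati flows started at zero converge to them.

(b) Set $F_t=\int_t^Te^{A^\top(s-t)}(Q-\chi_s^2\bar k^\top\bar k)e^{A(s-t)}ds$. On $J$ we have $F_t\ge\bar F-o(1)I>0$ for large $T$. Put $B_t=\chi_tF_t^{-1}\bar k^\top$ on $J$ and $B_t=0$ elsewhere. Then $B^\top F=\chi\bar k$, and $F$ solves (1). The filter is treated in the same way, forward in time. ∎

**Proof of Theorem 4: sharpness.** Take positive rates with $\alpha_{j+1}=q\alpha_j$, where $q>1$, and let
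$$
\Gamma(s)=\frac{\alpha_d}{\alpha_d+s}\prod_{j<d}\frac{\alpha_j-s}{\alpha_j+s}=\sum_{j=1}^d\frac{\varrho_j\alpha_j}{s+\alpha_j}. \tag{15}
$$
On the imaginary axis, $|\Gamma|\le1=\Gamma(0)$. Computing residues shows that $\varrho_j$ has sign $(-1)^{j-1}$. As $q\to\infty$, we have $|\varrho_j|\to2$ for $j<d$ and $|\varrho_d|\to1$.

Let $b$ be the column with entries $b_j=(|\varrho_j|\alpha_j)^{1/2}$, and let $C$ be the row with entries $(-1)^{j-1}b_j$. Consider the plant
$$
A=-\operatorname{diag}(\alpha_j),\qquad Q=C^\top C,\qquad\sigma_V\sigma_V^\top=bb^\top+\eta I,\qquad R_0=0 .
$$
Since $C(sI-A)^{-1}b=\Gamma(s)$, we have $g\le1+o(1)$ as $\eta\to0$, uniformly in $T$.

The infinite-horizon Gramians of $b$ and $C$ have entries $b_ib_j/(\alpha_i+\alpha_j)$ and $(-1)^{i+j}b_ib_j/(\alpha_i+\alpha_j)$. Both tend to $\operatorname{diag}(|\varrho_j|/2)$ in the limit $q\to\infty$, that is, to $\operatorname{diag}(1,\dots,1,\frac12)$. Thus, for fixed $0<\theta<1$ and large $q$, Lemma 11(a) applies to $\bar k^\top=\bar L=\theta b$.

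As $T\to\infty$, the operator $1_JG1_J$ converges in norm, after translation, to a finite section of the system $\bar k(sI-A)^{-1}\bar L$. The norms of these sections increase to the $H^\infty$ norm as $J$ lengthens. Therefore
$$
\liminf_{T\to\infty}\gamma\ge\bar\gamma:=-\bar kA^{-1}\bar L=\theta^2\sum_j|\varrho_j| .
$$
Let $\eta\to0$, then $q\to\infty$, then $\theta\to1$. The right-hand side tends to $2d-1$. ∎

**Proof of Corollary 5.** The bounds follow from Proposition 3 and Theorem 4. In the setting of (6), $g_P=g$. The upper bound is attained by $B=0$.

For the lower bound, use the systems just constructed. By the same argument with finite sections, $\liminf_T\|\mathcal G\|$ is at least the static gain from $w$ to $Cx^c$. The static gain from $P^{1/2}\rho$ has norm at least $|\Gamma(0)|=1$.

For $\rho=0$ and $\beta\equiv1$, put $\omega=-\bar kA^{-1}B$. The steady control deviation $\bar u$ satisfies $(1+\omega)\bar u=-\bar\gamma$, and $Cx^c=-CA^{-1}B\bar u$. Evaluating the algebraic Riccati equation on the vector $A^{-1}B$ gives $(CA^{-1}B)^2=\omega^2+2\omega$. Hence
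$$
\liminf_{T\to\infty}\|\mathcal G\|^2\ge1+\bar\gamma^2\big(1-(1+\omega)^{-2}\big).
$$
Since $\lambda_0/\lambda^*=\|\mathcal G\|^2/g^2$, it remains to show that $|\omega|\to\infty$ in our order of limits.

Substituting $B=\theta\bar F^{-1}b$ gives
$$
\omega=\theta^2\,\mathbf 1^\top U^{-1}\mathbf 1,\qquad U_{ij}=\big((-1)^{i+j}-\theta^2\big)\frac{\alpha_j}{\alpha_i+\alpha_j},
$$
where $\mathbf 1$ is the vector of ones. As $q\to\infty$, $U$ tends to an upper triangular matrix $U_\theta$ with diagonal entries $(1-\theta^2)/2$ and superdiagonal entries $-1-\theta^2$. As $\theta\to1$, $\det U_\theta\to0$. The only nonzero entry of $\operatorname{adj}U_1$ is its $(1,d)$ entry, which equals $2^{d-1}$. Thus $\mathbf 1^\top U_\theta^{-1}\mathbf 1\to\infty$. ∎

## C Proof of Theorem 7 in Section 4

We use two published results.

*Arveson's distance formula* [1]. For a bounded operator $G$, there is an operator $K_0$ such that $K_0-G$ is anticausal and $\|K_0\|=\sup_t\|1_{[t,T]}G1_{[0,t]}\|$. Real rectangular operators are covered by padding with zeros and taking real parts.

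*Heinävaara's theorem* [12]. For Hermitian matrices $U_1,U_2$, there is a positive measure $m$ on $\mathbb R^2$ such that, for all real $x,y$ and all even $j\ge2$,
$$
\operatorname{tr}(xU_1+yU_2)^j=j(j+1)\int(xs+yt)^j\,dm(s,t). \tag{16}
$$

We also use two standard facts about causal Hilbert–Schmidt operators. They are quasinilpotent, and the product of any two has trace zero. The same holds for anticausal ones.

**Lemma 12.** *Let $D\ge0$ be trace class, and let $N$ be the causal or the anticausal part of its kernel. Put $\Psi=(I+N)^{-1}$ and $E=I-\Psi$. Then $E$ is Hilbert–Schmidt, of the same causality type as $N$, and*
$$
\Psi^*(I+D)\Psi+E^*E=I,\qquad\|D^{1/2}\Psi\|_2^2+2\|E\|_2^2=\operatorname{tr}D. \tag{17}
$$

**Proof.** The Neumann series for $\Psi$ converges and $E=N\Psi$, which gives the first claim. Since $N+N^*=D$, we have $(I+N)^*(I+N)=I+D+N^*N$. Multiplying by $\Psi^*$ and $\Psi$ gives the first identity.

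Substituting $\Psi^*\Psi=I-E-E^*+E^*E$ and $E=N-NE$ turns that identity into
$$
\Psi^*D\Psi+2E^*E=E+E^*=D-NE-(NE)^* .
$$
Taking traces gives the second identity. ∎

**Lemma 13.** *Let $U=U_1+iU_2$ be causal and Hilbert–Schmidt, with $U_1,U_2$ self-adjoint. If $\kappa>0$, $\kappa\|U_2\|<\pi/2$ and $p\ge2$ is even, then*
$$
\operatorname{tr}U_1^p\le\frac{p\,(p+1)!\,\kappa^{2-p}}{12\cos(\kappa\|U_2\|)}\operatorname{tr}U_2^2 .
$$

**Proof.** Let $U^{(n)}$ be finite-dimensional compressions converging to $U$ in Hilbert–Schmidt norm, and let $m_n$ be the corresponding measures in (16). Letting $j\to\infty$ in (16) shows that $m_n$ has bounded support, on which $|t|\le\|U_2\|$. Both sides of (16) are polynomials in $(x,y)$, so we may take $(x,y)=(1,i)$. Summing over $j$ gives
$$
\int\big(\cosh(\kappa s+i\kappa t)-1\big)\,dm_n=\sum_{j\ge2\text{ even}}\frac{\kappa^j\operatorname{tr}(U^{(n)})^j}{j\,(j+1)!}\longrightarrow0 .
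$$
Here we used $\operatorname{tr}U^j=0$ and $|\operatorname{tr}(U^{(n)})^j|\le\|U\|_2^j$.

The real part of the integrand is $(\cosh\kappa s-1)\cos\kappa t-(1-\cos\kappa t)$. Since $\cosh\kappa s-1\ge(\kappa s)^p/p!$, it follows that
$$
\cos(\kappa\|U_2\|)\frac{\kappa^p}{p!}\int s^p\,dm_n\le\frac{\kappa^2}2\int t^2\,dm_n+o(1).
$$
Apply (16) to both integrals and let $n\to\infty$. ∎

**Proof of Theorem 7, part 1.** If $g=0$, then $G=0$ and $v=0$ suffices. Otherwise divide $G$ by $g$ and $\mathcal V$ by $g^2$, so that (11) holds with $g=1$.

**Step 1. Complete $G$ in two norms.** This step is a version of the theorem in [13]. By (11), there is $K_0$ with $\|K_0\|\le1$ and $K_0-G$ anticausal. Apply Lemma 12 to $D=\frac p2G^*G$, with $N$ anticausal, and set
$$
K=K_0E+G\Psi=G+(K_0-G)E .
$$
Then $K-G$ is anticausal and Hilbert–Schmidt. For every $x$,
$$
\|Kx\|\le\|Ex\|+\sqrt{2/p}\,\|D^{1/2}\Psi x\|.
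$$
Cauchy–Schwarz and (17) give
$$
\|K\|\le\sqrt{1+2/p}\le1+\frac1p,\qquad\|K\|_2^2\le\Big(\frac12+\frac2p\Big)\frac p2\,\mathcal V\le p\mathcal V .
$$

**Step 2. Bound the large singular values.** Put $Z=G-K/2$. The operator
$$
U=\begin{pmatrix}0&G\\(G-K)^*&0\end{pmatrix}
$$
is causal and Hilbert–Schmidt, and
$$
U_1=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix},\qquad U_2=\frac1{2i}\begin{pmatrix}0&K\\-K^*&0\end{pmatrix}.
$$
Thus $\operatorname{tr}U_1^p=2\|Z\|_p^p$, $\operatorname{tr}U_2^2=\frac12\|K\|_2^2$ and $\|U_2\|=\frac12\|K\|$.

Choose $\kappa=\pi(p-1)/(p+1)$. Then $\cos(\kappa\|U_2\|)\ge\sin\frac{\pi}{2p}\ge\frac1p$ and $\kappa^{2-p}\le e^2\pi^{2-p}$. Lemma 13 and $p!\le e\sqrt p\,(p/e)^p$ give, for $p\ge4$,
$$
\|Z\|_p^p\le\frac{e^2\pi^2}{48}\,p^3(p+1)!\,\pi^{-p}\,\mathcal V\le3p^5e^{-p}\Big(\frac p\pi\Big)^p\mathcal V. \tag{18}
$$

**Step 3. Remove the large singular values causally.** Let $\mu=1+p/\pi$. Apply Lemma 12 again, now to the finite-rank operator $D=(G^*G/\mu^2-I)_+$, with $N$ causal. This is the operator $N$ of Section 4.

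Since $G^*G\le\mu^2(I+D)$, (17) gives $\|G\Psi\|\le\mu$. Moreover, $M=G-G\Psi=G\Psi N$ and $\|N\|_2^2=\frac12\|D\|_2^2$. Therefore
$$
\|M\|_2^2\le\frac{\mu^2}2\sum_{s_j>\mu}\big(s_j^2/\mu^2-1\big)^2 .
$$
Let $z_j$ be the singular values of $Z$ in decreasing order, and put $x_j=\pi z_j/p$. Since $\|K\|/2\le1$, we have $s_j\le z_j+1$. So $s_j>\mu$ implies $x_j>1$ and $s_j/\mu\le x_j$. Bernoulli's inequality gives $x_j^2-1\le\frac4px_j^{p/2}$. By (18) and $\mu/p\le\frac14+\frac1\pi$,
$$
\|M\|_2^2\le\frac{8\mu^2}{p^2}\sum_jx_j^p\le8p^5e^{-p}\,\mathcal V .
$$

**Step 4. Verify the guarantee.** For $v_t=\int_0^tM(t,s)\,dI^a_s$ we have
$$
v-G\beta=\int_0^{\,\cdot}M(\cdot,s)\,dI_s-G\Psi\beta .
$$
Identity (3), Minkowski's inequality and Itô's isometry now give (7). ∎

**Proof of Theorem 7, part 2.**

**Step 1. A bound valid for every controller.** Suppose $v$ has the guarantee $(\varepsilon,\mu)$. Without attack, (3) gives $\mathbb E\|v\|^2\le\varepsilon\mathcal V$.

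Take a deterministic observation attack with $\|\beta\|=1$ and $\|G\beta\|=\gamma$. The Cameron–Martin density of $I^a$ with respect to Wiener measure has second moment $e$. By Cauchy–Schwarz, $\mathbb E\|v\|\le\sqrt{e\varepsilon\mathcal V}$ under this attack. By (3), the left-hand side of (7) is then at least $\gamma-\sqrt{e\varepsilon\mathcal V}$. Hence
$$
\mu g\ge\gamma-(1+\sqrt e)\sqrt{\varepsilon\mathcal V}. \tag{19}
$$

**Step 2. Construct the system.** Fix $n$, and put $\delta=\log(1/\varepsilon)/(n+1)$ and $\alpha_j=e^{j\delta}$ for $1\le j\le n$. Let the plant be the direct sum of $n$ two-state plants of the form (15), where the $j$-th has rates $\alpha_j$ and $q\alpha_j$. As before, $g\le1+o(1)$ as $\eta\to0$. At $\eta=0$, both Gramians of each summand tend to $\operatorname{diag}(1,\frac12)$ as $q\to\infty$.

Let $\bar k^\top=\bar L$ vanish on the fast coordinates and equal $(\delta\alpha_j/(\pi+\delta))^{1/2}$ on the $j$-th slow coordinate. On the slow coordinates, its Gramian has entries
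$$
\frac{\delta}{\pi+\delta}\cdot\frac1{2\cosh((i-j)\delta/2)} .
$$
Since $\int_{\mathbb R}(2\cosh(x/2))^{-1}dx=\pi$, the row sums are at most $(\pi+\delta/2)/(\pi+\delta)$. This Gramian therefore has norm less than one, and Lemma 11(b) applies for large $q$. Take $J$ of length two, and $\chi=1$ on a subinterval of length one. The resulting spoofing operator has kernel $\chi_t\chi_sf(t-s)$ for $s<t$, where
$$
f(t)=\frac\delta{\pi+\delta}\sum_{j=1}^n\alpha_je^{-\alpha_jt}.
$$

**Step 3. Estimate $\gamma$ and $\mathcal V$.** Testing $G$ on the indicator of that subinterval gives
$$
\gamma\ge\frac\delta{\pi+\delta}\sum_{j=1}^n(1-\alpha_j^{-1})\ge\frac{n\delta-1}{\pi+\delta}.
$$
Since the Gramian of $\bar L$ has norm less than one,
$$
\mathcal V\le2\int_0^\infty f^2\le2\|\bar L\|^2\le\frac2\pi e^{(n+1)\delta}\le\frac1\varepsilon .
$$
Insert these bounds into (19), and let $\eta\to0$ and then $n\to\infty$. We obtain
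$$
\mu^*(\varepsilon)\ge\frac{\log(1/\varepsilon)-1}\pi-1-\sqrt e\ge\frac1\pi\log\frac1\varepsilon-3 .
$$

Finally, the least even $p\ge4$ with $8p^5e^{-p}\le\varepsilon$ is $\log\frac1\varepsilon+5\log\log\frac1\varepsilon+O(1)$ as $\varepsilon\to0$. Together with part 1, this gives the asymptotic formula. ∎
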